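# Generalizing an intention-to-treat effect under time-varying adherence: A staircase law for time-to-event endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active-controlled trial has no placebo arm, so the intention-to-treat (ITT) effect of its control must be reconstructed from adherence data and historical trials. We determine how accurately this can be done when adherence varies over $J$ dosing periods and the endpoint is a time to event. In our basic model, unmeasured individual hazards follow arbitrary paths in a known compact convex set, the drug has no carry-over, and doses are taken independently with a known probability. There is no confounding and the effect is identified. We prove that the minimax error is a staircase in the sample size $n$: as $J\to\infty$, it converges to a constant $\rho_k$ throughout the range $J^{k-1}\ll n\ll J^k$. If neither the hazard difference nor the hazard of the missing arm is constant over the set, every $\rho_k$ is positive, even when the individual hazard ratio is known exactly. Uniformly consistent estimation is then possible if and only if $\log n/\log J\to\infty$. For a single active-control arm we also find the finite-sample minimax rate, for large $J$ and $n\le e^{\sqrt J}$. The same consistency threshold holds for that arm with time-varying covariates and fading carry-over, given positivity and known dosing probabilities. Finally, confounding that shifts each dosing probability by $O(1/J)$ can destroy identification from that arm.

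## 1 Introduction

### 1.1 HPTN 084 and the missing placebo arm

HPTN 084 showed that injectable cabotegravir prevents HIV infection better than daily oral TDF/FTC (Delany-Moretlwe et al., 2022). How much either drug achieved relative to placebo could not be observed. Yet that comparison is needed to set non-inferiority margins and to assess public health impact.

He et al. (2023) proposed a solution for a binary outcome and a single binary measure of adherence. They factor the conditional ITT effect into a treatment effect, learned from a historical trial, and a compliance term. The factorization holds if unmeasured covariates modify either not the additive effect of the drug (their Assumption 3a) or not the effect of assignment on uptake (their Assumption 3b). With generalizability and regularity conditions, either alternative yields root-$n$ estimation. They ask what part unmeasured confounders play in obstructing generalization, and they leave open the case of time-varying adherence with a time-to-event endpoint.

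### 1.2 Daily adherence; time to event; depletion of susceptibles

That case has a difficulty of its own. A preventive drug keeps some highly exposed people uninfected, and they remain in the risk set. The incidence on missed-dose days in an active arm is therefore measured in a different group of people from those who would still be at risk under placebo. This selection by frailty is classical (Vaupel et al., 1979). It occurs even if every dose is decided by a coin toss.

Inverse probability weighting removes the selection. However, it relies on participants who have missed every dose so far, and they become exponentially rare. We ask how well the best possible method can do.

### 1.3 Existing approaches; related literature; limitations

Several methods obtain estimates by adding structure. Structural cumulative survival models specify the effect on an additive scale (Martinussen et al., 2017; Ying and Tchetgen Tchetgen, 2023). Wang, Chan and Gao (2026) identify effects among always-compliers when, given assignment and baseline covariates, the hazard depends only on the current compliance state. Song et al. (2026) use proximal methods to recover placebo incidence from external controls. Robertson et al. (2026) transport failure-time outcomes by assuming that a relative effect measure is stable. None of these aims to find the minimax cost of unrestricted, persistent heterogeneity in risk.

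The closest theory concerns off-policy evaluation. Efficiency bounds are in general exponential in the horizon, and polynomial if the observed state is Markov (Kallus and Uehara, 2020). Hu and Wager (2023) derive minimax rates for long-run average rewards when a hidden state mixes quickly. Our problem is covered by neither favorable case. Frailty makes the observed process non-Markov, and an absorbing event is not forgotten during the trial.

We use several established ideas. Low-order expansions of likelihood ratios or policy values appear in Tang et al. (2020), Farias et al. (2022) and Cortez-Rodriguez et al. (2023). Weighting over short windows is used by Hu and Wager (2023). Pairing polynomial approximation with moment matching is the method of Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Our duality argument is in the spirit of Donoho and Liu (1991).

### 1.4 Our contribution

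Theorem 1 is the main result. For bounded hazards, no carry-over and independent doses with known probabilities, it gives the exact limit of the minimax error between consecutive integer powers of $J$. It covers both the design of a trial and its post hoc analysis. Outside two degenerate cases, the sample size needed for error $\varepsilon$ is a power of $J$ whose exponent is asymptotic to
$$
\frac{\log(1/\varepsilon)}{K\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).
$$
Here $K$ is the number of active arms with distinct adherence rates sampled from the target population. So the exponential cost of weighting is avoidable, but no fixed polynomial in $J$ suffices for consistency. We know of no earlier result of this form.

Three further theorems concern the post hoc analysis. Theorem 2 gives the finite-sample rate and an explicit estimator attaining it. Theorem 3 shows that very slight confounding keeps the error at the order of the first step. Theorem 4 extends the consistency threshold to sequentially ignorable dosing with known probabilities and fading memory. All proofs are in the Appendix.

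## 2 Notation and framework

### 2.1 Potential outcomes

We work within one stratum of baseline covariates. Follow-up is the interval $[0,1]$, divided into periods $I_j=((j-1)/J,\,j/J]$, and there is no loss to follow-up. For a dosing path $d\in\{0,1\}^J$, write $d(t)=d_j$ on $I_j$ and let $Y(d)$ be the potential event time. Assignment acts only through the doses taken, and placebo recipients take none.

Each participant has an unmeasured type $U=(u,v)$. Its components are her hazard path off the drug and her hazard path on the drug. Put $\beta_t=u_t-v_t$.

**Assumption 1 (Bounded hazards; no carry-over).** *Given $U$, the hazard of $Y(d)$ at time $t$ is $u_t-d(t)\beta_t$. For a known compact convex set $\mathcal C\subset[0,M]^2$, we have $(u_t,v_t)\in\mathcal C$ for almost every $t$.*

Let $\mathcal U$ be the set of all such measurable paths. It is compact and metrizable in the weak topology of $L^2$. We evaluate paths as upper limits of their left averages, which makes evaluation jointly measurable. The distribution $G$ of $U$ on $\mathcal U$ is unrestricted.

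We observe the doses $D$, and we observe $Y=Y(D)$ censored at time 1. Given $(U,D)$, the hazard of $Y$ is $u_t-D(t)\beta_t$.

### 2.2 Estimands

Let $S_J(p)$ be the probability of remaining event-free at time 1 when each dose is taken independently with probability $p$. The ITT effect on risk is
$$
ITT(p)=S_J(0)-S_J(p).
$$
Write $h^p_t=u_t-p\beta_t$ and $H^p_t=\int_0^th^p_s\,ds$. A Taylor expansion within each period gives, uniformly in $G$,
$$
S_J(p)=\mathbb E\,e^{-H^p_1}+O(1/J).\tag{1}
$$
In general this is nonlinear in $p$, so the ITT effect is no longer proportional to adherence.

## 3 Identification assumptions; a road map for estimation

### 3.1 Adherence; data available at the two stages

**Assumption 2 (Unconfounded adherence).** *In an arm with known adherence rate $p$, the doses $D_1,\dots,D_J$ are independent Bernoulli$(p)$ variables, independent of $U$.*

When placebo recipients cannot obtain the drug, Assumption 3b of He et al. says that the probability of uptake does not depend on $U$. Assumption 2 is a strong sequential form of that condition. We write $q=1-p$.

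Following He et al., we consider two problems. In each, $p_*$ is the adherence rate of the arm that is missing.

* **Design stage.** There are $K$ historical placebo-controlled trials with distinct adherence rates $p_1,\dots,p_K\in(0,1)$. Every arm has $n$ independent participants drawn from the target distribution $G$. The estimand is $ITT(p_*)$, for a given $p_*\in(0,1]$ different from all the $p_i$.
* **Post hoc analysis.** There is one active-control arm of $n$ independent participants from $G$, with rate $p\in(0,1)$. The estimand is $ITT(p)$. Here we set $K=1$, $p_1=p$ and $p_*=0$.

Every dosing path has positive probability in an active arm, so both estimands are identified. We study the minimax error
$$
R(n,J)=\inf_{\widehat{ITT}}\ \sup_G\ \mathbb E\big|\widehat{ITT}-ITT\big|.
$$

In the post hoc analysis, $\mathcal C$ expresses what historical trials have established about the drug. Our lower bounds remain valid if one adds any amount of data from unrelated populations, or an experimental arm with an unrestricted outcome distribution. Such data can be given the same law under the competing hypotheses.

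### 3.2 Departure from no-interaction

Define two ranges over $\mathcal C$:
$$
w=\max_{\mathcal C}\beta-\min_{\mathcal C}\beta,\qquad 
w_*=\max_{\mathcal C}h^{p_*}-\min_{\mathcal C}h^{p_*}.
$$
The condition $w=0$ is a hazard-scale form of Assumption 3a of He et al. The condition $w_*=0$ means that the hazard $h^{p_*}$ of the missing arm is known in advance. We call the model *nondegenerate* if $ww_*>0$.

For example, suppose the drug is known to multiply every person's hazard by the same known $\theta\in(0,1)$. Then $\mathcal C=\{(u,\theta u):0\le u\le M\}$ and $w=(1-\theta)M$. This model is nondegenerate, although nothing about the drug remains unknown.

### 3.3 What a sample of a given size reveals

A participant takes a fraction $p+O_P(J^{-1/2})$ of her doses. Estimating an $m$th derivative of survival with respect to adherence therefore costs a variance of order $J^m$. The dose at the moment of the event gives one further order at no extra cost.

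This suggests the following definition. Let $\mathcal V_k$ be the linear span of the constant function and the functions
$$
U\longmapsto\int_0^1 g(t)\,\lambda_t\,e^{-H^{p_i}_t}\Big(\int_0^tf(s)\beta_s\,ds\Big)^m dt,\tag{2}
$$
where $1\le i\le K$, $0\le m<k$, $\lambda\in\{1,u,v\}$, and $f,g$ are continuous. In the design stage, also include the functions $\int_0^1g(t)e^{-H^0_t}dt$, which come from the placebo arms. Define
$$
\rho_k=\inf_{\phi\in\mathcal V_k}\ \sup_{U\in\mathcal U}\Big|e^{-H_1^{p_*}}-\phi(U)\Big|.
$$
The sequence $\rho_k$ is nonincreasing and depends on neither $n$ nor $J$.

## 4 Estimation and minimax bounds

### 4.1 The staircase law at both stages

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, in either problem of Section 3.1. Fix $\mathcal C$, the adherence rates and an integer $k\ge1$. Let $J\to\infty$.*

*(a) If $n/J^{k-1}\to\infty$, then $\limsup R(n,J)\le\rho_k$. If $n/J^k\to0$, then $\liminf R(n,J)\ge\rho_k$. Hence*
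$$
R(n,J)\to\rho_k\qquad\text{whenever }J^{k-1}\ll n\ll J^k .
$$

*(b) Put $N=Kk$ and $\Delta=\prod_{i=1}^K|p_*-p_i|^k$. Then*
$$
\frac{c_0\,w_*\,\Delta\,w^N}{(2N+4)^{N+2}}\ \le\ \rho_k\ \le\ \frac{e^M\,w_*\,\Delta\,(w/2)^N}{2\,(N+1)!},
$$
*where $c_0=e^{-2M}$ in the post hoc analysis and $c_0=e^{-2M}p_*w$ in the design stage. In a nondegenerate model, $\log(1/\rho_k)=N\log N+O(N)$ as $k\to\infty$.*

Let $n_\varepsilon(J)$ be the least $n$ for which $R(n,J)\le\varepsilon$.

**Corollary 1.** *In the setting of Theorem 1, let $J\to\infty$.*

*(a) If $ww_*=0$, then $R(n,J)\to0$ whenever $n\to\infty$.*

*(b) If $ww_*>0$, then $R(n,J)\to0$ if and only if $\log n/\log J\to\infty$.*

*(c) If $ww_*>0$ and $\rho_{k+1}<\varepsilon<\rho_k$, then $n_\varepsilon(J)\asymp J^{k}$. As $\varepsilon\to0$ outside the set $\{\rho_1,\rho_2,\dots\}$, this integer exponent satisfies*
$$
k\sim\frac{\log(1/\varepsilon)}{K\log\log(1/\varepsilon)}.
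$$

With one dosing period, either of the two no-interaction conditions leads to the same formula. With many periods they have very different consequences. When $w=0$, any growing sample suffices. Unconfounded adherence alone requires a sample larger than every power of $J$, even if all trials enroll the same population.

Part (c) also measures the value of differences in adherence between historical trials. A fixed number of replications at one rate only multiplies $n$ by a constant. Trials at $K$ distinct rates divide the exponent by $K$, to leading order.

### 4.2 The finite-sample rate in the post hoc analysis

Put
$$
a_k=\frac{(pw/4)^k}{(k+1)!},\qquad V_k=\frac{(pJ/q)^k}{(k+1)!}.
$$

**Theorem 2.** *Consider the post hoc analysis under Assumptions 1 and 2, with $ww_*>0$. There are positive constants $c,C,J_0$, depending only on $\mathcal C$ and $p$, such that for $J\ge J_0$ and $1\le n\le e^{\sqrt J}$,*
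$$
c\,r(n,J)\le R(n,J)\le C\,r(n,J),\qquad r(n,J)=\max_{k\ge1}\min\Big\{a_k,\sqrt{V_k/n}\Big\}.
$$
*In particular, $\rho_k\asymp a_k$ uniformly in $k$.*

Thus the rate alternates between flat stretches and descents proportional to $n^{-1/2}$.

To describe the estimator, let $\xi_j=(D_j-p)/(pq)$. We estimate the placebo risk by the sample mean of
$$
\Psi=\sum_{j=1}^J\frac{(1-D_j)\,1\{Y\in I_j\}}{q}\,Q_{j-1}(\xi_1,\dots,\xi_{j-1}),\tag{3}
$$
and subtract it from the observed risk. Only events in missed-dose periods contribute. Each is weighted by a polynomial of degree less than $k$ in the number of doses taken earlier, given in (9). The order $k$ is the least positive integer with $n\le V_k/a_k^2$.

### 4.3 The role of unmeasured confounding

**Theorem 3.** *Consider the post hoc analysis under Assumption 1, without Assumption 2. The ITT effect is the risk in the observed arm minus the placebo risk.*

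*(a) Let $J\ge2$ and $p\in(0,1)$. There are two joint laws of $(U,D)$ that give identical observed-data distributions, but whose ITT effects differ by at least $e^{-3M}pww_*/12$. Under both laws the doses are independent given $U$, and*
$$
|P(D_j=1\mid U)-p|\le \frac{M}{4J}\qquad\text{for all }j.
$$

*(b) Suppose $\mathcal C$ lies on a line $u=c_1+c_2v$. There is an estimator whose mean absolute error, under every joint law of $(U,D)$ and for every $J$, is at most*
$$
\tfrac12w_*(e^{w/2}-1)+Cn^{-1/2},
$$
*where $C$ depends only on $M,c_1,c_2$.*

Part (b) covers a known positive hazard ratio. In that case the limiting minimax error under arbitrary confounding is of order $ww_*$, which is also the order of $\rho_1$ for fixed $p$. So confounding costs at most a constant factor while $1\ll n\ll J$. It does prevent the descent through the later steps, and by part (a) a very small amount is enough to do so.

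### 4.4 Extension to time-varying covariates and carry-over

We now replace Assumptions 1 and 2 by a more general model in discrete time. The type $U$ is any unmeasured random element. A participant at risk at the start of period $j$ has a state $L_j$ in a standard Borel space. The state may be partly unmeasured, and may include recent doses, drug concentration and behavior.

**Assumption 3 (Sequential ignorability; fading memory).** *Fix $M>0$, $\delta\in(0,1)$ and a nonincreasing sequence $\gamma(s)\to0$ with $\gamma(0)=1$.*

*(i) Given $U$ and the past, dose $j$ is missed with probability $q_j(L_j)\ge\delta$. This is a known function of the measured part of $L_j$.*

*(ii) Given $U$, the past and $D_j$, the event occurs in period $j$ with a probability that is at most $M/J$ and depends only on $(j,U,L_j,D_j)$. Otherwise $L_{j+1}$ is drawn from a kernel depending only on these variables. Placebo sets every $D_j$ to zero and leaves these mechanisms unchanged.*

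*(iii) Run the state process with events switched off, under either natural dosing or placebo. For all $U$, $j$ and $s$, the laws of $L_{j+s}$ given any two values of $L_j$ are within total variation distance $\gamma(s)$.*

Group the periods into consecutive blocks of length $\ell$, the last possibly shorter. Let $W_i$ be the product of $(1-D_j)/q_j(L_j)$ over those periods of block $i$ that the participant begins at risk. An empty product equals 1. With $\mathsf e_m$ denoting the $m$th elementary symmetric polynomial, estimate the placebo risk by the sample mean of
$$
\Psi'=\sum_i1\{\text{event in block }i\}\,W_i\sum_{m<k}\mathsf e_m(W_1-1,\dots,W_{i-1}-1).\tag{4}
$$
Without the restriction $m<k$, this would be ordinary inverse probability weighting.

**Theorem 4.** *Let $R'(n,J)$ be the minimax error for the ITT effect from one active-control arm, over all models satisfying Assumption 3. Fix $k\ge1$ and let $J\to\infty$.*

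*(a) If $n/J^{k-1}\to\infty$, the estimator based on (4), with $\ell\to\infty$ slowly enough, has worst-case mean absolute error at most $M^{k+1}/(k+1)!+o(1)$.*

*(b) If $n/J^k\to0$, then $\liminf R'(n,J)\ge c\{(1-\delta)M/4\}^k/(k+1)!$, where $c>0$ depends only on $M$ and $\delta$.*

*Consequently, $R'(n,J)\to0$ if and only if $\log n/\log J\to\infty$.*

## 5 Illustration: an arm of the size used in HPTN 084

The following values are illustrative and are not estimates from trial data. Take $J=364$, $p=0.5$ and a known hazard ratio of $0.1$. An exposed person has untreated hazard 1, and an unexposed person has hazard 0. An exposed person in the active arm survives half of follow-up with probability $s\approx0.760$.

In population A, a fraction $0.1$ is exposed throughout. In population B, a fraction $0.1$ is exposed in the first half only, and a further fraction $0.1s$ in the second half only. Nobody else is exposed. The two active-arm survival curves are identical.

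| Population | Active-arm risk | Placebo risk | ITT effect (percentage points) |
|---|---|---|---|
| A | 4.23% | 6.32% | −2.09 |
| B | 4.23% | 6.92% | −2.69 |

Complete daily dosing records barely separate the two populations. Surviving an exposed day raises the log odds of having taken that day's dose by $0.9/J$. The two observed laws are mixtures with equal weights, and they differ only in which of two components of mass $0.1s$ carries this shift during the first half. By joint convexity, their Kullback–Leibler divergence is at most
$$
0.1s\cdot\frac J2\cdot\frac14\Big(\frac{0.9}{J}\Big)^2<2.2\times10^{-5}.
$$
With $n=1610$, Pinsker's inequality shows that every 5%-level test of A against B has power below 19%. Yet the benefit in B is about 29% larger than in A.

## 6 Discussion

Unmeasured covariates obstruct generalization of an ITT effect in two separate ways. As persistent modifiers of the hazard difference, they raise the sample size needed for consistency beyond every power of $J$, without any confounding. As confounders, they can remove the weak signal on which the later steps depend.

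When $n\ll J^k$, an analysis that claims accuracy better than $\rho_k$ for all populations must therefore rest on further restrictions on individual risk. In practice, an allowance of order $ww_*$ is a natural sensitivity analysis. That allowance is small when every individual's cumulative hazard is small.

Our results have limits. They are worst-case statements, and they concern adherence that fluctuates within a person. If a fixed fraction of participants, chosen independently of $U$, never took the drug, that group would serve as a placebo arm. The upper bounds in Theorems 1, 2 and 4 use known dosing probabilities and complete dosing records. The lower bounds persist when these are unavailable, but we have not determined the optimal rates in that case.

## Appendix: Proofs

### A.1 Preliminaries

For an arm with rate $p\in(0,1)$ and a fixed type, define
$$
s_j(d)=e^{-\int_{I_j}(u-d\beta)},\qquad \bar s_j=qs_j(0)+ps_j(1),\qquad b_j=\frac{s_j(1)-s_j(0)}{\bar s_j}.
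$$
Then $s_j(d)=\bar s_j\{1+(d-p)b_j\}$ and $\mathbb E[\xi_js_j(D_j)]=\bar s_jb_j$. Call a polynomial *multi-affine* if it is affine in each variable. By independence, every multi-affine $Q$ satisfies
$$
\mathbb E\big[Q(\xi_1,\dots,\xi_i)1\{Y>i/J\}\mid U\big]=Q(b_1,\dots,b_i)\prod_{j\le i}\bar s_j.\tag{5}
$$

Put $X_t=\int_0^t\{D(s)-p\}\beta_s\,ds$. Given $D$, the likelihood of type $U$ is
$$
\mathcal L_U=\begin{cases}\{u_t-D(t)\beta_t\}\,e^{-H^p_t+X_t}&\text{for an event at }t,\\ e^{-H^p_1+X_1}&\text{for no event.}\end{cases}\tag{6}
$$
Let $\bar\lambda$ equal $\max_{\mathcal C}u$ for an event off the drug, $\max_{\mathcal C}v$ for an event on the drug, and 1 for no event. Outcomes with $\bar\lambda=0$ never occur and are ignored. Let $U^\circ$ be the constant path at the midpoint of a maximizer of $u$ and a maximizer of $v$ over $\mathcal C$. Then
$$
\mathcal L_{U^\circ}\ge e^{-M}\bar\lambda/2.\tag{7}
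$$

For any constant $c$, differentiating $e^{-c(1-t)-H_t^{p_*}}$ gives
$$
e^{-H^{p_*}_1}=e^{-c}-\int_0^1e^{-c(1-t)}(h^{p_*}_t-c)\,e^{-H^{p_*}_t}dt.\tag{8}
$$

We use Le Cam's two-point bound in the following form. If two models have estimands $2a$ apart, and their data laws are at total variation distance $\tau$, the minimax absolute error is at least $a(1-\tau)$. For independent observations, $2\tau^2$ is at most the sum of their $\chi^2$ divergences. For a signed or complex measure, $\|\cdot\|$ denotes the total mass of its variation.

### A.2 Proof of Theorem 1(a)

Write $\psi(U)=e^{-H_1^{p_*}}$. One of the two terms of the ITT effect is estimated by a sample proportion with error $O(n^{-1/2})$. By (1), the other is $\int\psi\,dG+O(1/J)$.

*Upper bound.* It suffices to estimate $\int\phi\,dG$, with mean absolute error tending to zero uniformly in $G$, for each generator $\phi$ of $\mathcal V_k$. A placebo generator is the conditional mean of the bounded statistic $\int g(t)1\{Y>t\}dt$.

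For (2), use the corresponding active arm and call its rate $p$. Put $f_j=f(j/J)$ and $Q_i(x)=m!\,\mathsf e_m(f_1x_1,\dots,f_ix_i)$. Consider the statistic
$$
\sum_{j=1}^J g(j/J)\,Q_{j-1}(\xi)\,Z_j,
$$
where, for $\lambda=1,u,v$ respectively,
$$
Z_j=\frac{1\{Y>(j-1)/J\}}J,\qquad \frac{(1-D_j)1\{Y\in I_j\}}q,\qquad \frac{D_j1\{Y\in I_j\}}p .
$$
Uniformly in $U$ and $i$, we have $b_j=\int_{I_j}\beta+O(J^{-2})$ and $\prod_{j\le i}\bar s_j=e^{-H^p_{i/J}}+O(1/J)$. Also $Q_i(b)=(\sum_{j\le i}f_jb_j)^m+O(1/J)$, because the difference consists of terms with a repeated index. By (5), the conditional mean of the statistic converges to $\phi(U)$ uniformly in $U$.

Distinct square-free monomials in $\xi$ are orthogonal, so $\mathbb EQ_i(\xi)^2=O(J^m)$. The statistic therefore has second moment $O(J^m)$. For $\lambda=1$ this follows from Jensen's inequality. In the other cases, at most one summand is nonzero and $P(Y\in I_j\mid U,D)\le M/J$. Since $m\le k-1$, the variance of the sample mean tends to zero.

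*Lower bound.* Assume $\rho_k>0$. Weak convergence in $\mathcal U$ implies uniform convergence of the integrals $H^p_t$ and $\int_0^tf\beta$, because they are uniformly Lipschitz in $t$. Hence $\psi$ and the members of $\mathcal V_k$ are continuous. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ that annihilates $\mathcal V_k$, with $\|\sigma\|=1$ and $\int\psi\,d\sigma=\rho_k$.

The measure $\sigma$ has total mass zero. So for $\eta\in(0,1)$,
$$
G_\pm=(1-\eta)(|\sigma|\pm\sigma)+\eta\,\delta_{U^\circ}
$$
are probability measures. In the design stage they give identical placebo survival curves.

Fix an active arm, with rate $p$, and a dosing path $D$. Approximate $D(\cdot)-p$ in $L^1$ by continuous functions $f$. Since $g$ in (2) is arbitrary, we obtain
$$
\int\lambda_te^{-H^p_t}X_t^m\,d\sigma=0\qquad(m<k,\ \lambda\in\{1,u,v\})
$$
for almost every $t$. For $\lambda=1$ this holds for every $t$, by continuity.

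Now expand $e^{X_t}$ in (6). All terms of degree less than $k$ integrate to zero, and $|X_t|\le M$. Taking $t=1$ when there is no event,
$$
\Big|\int\mathcal L_U\,d\sigma\Big|\le\bar\lambda e^M\int|X_t|^k\,d|\sigma|.
$$
For fixed $U$, the variable $X_t$ is a sum of at most $J$ independent centered terms, each bounded by $M/J$. Hoeffding's inequality gives $\mathbb EX_t^{2k}=O(J^{-k})$, uniformly in $t$ and $U$. By (7) and Jensen's inequality, the $\chi^2$ divergence for one participant is $O(\eta^{-1}J^{-k})$.

If $n/J^k\to0$, the total variation distance between the two data laws thus tends to zero. Their ITT effects differ by $2(1-\eta)\rho_k+O(1/J)$, using (1) and $\int e^{-H^p_1}d\sigma=0$ for each observed rate $p$. Apply the two-point bound and let $\eta\to0$. ∎

### A.3 Proof of Theorem 1(b) and Corollary 1

*Upper bound.* Let $c$ and $\bar\beta$ be the midpoints of the ranges of $h^{p_*}$ and $\beta$ over $\mathcal C$. For $x\in[0,1]$, put
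$$
\Phi_t(x)=\exp\{-H^x_t-(x-p_*)\bar\beta t\}.
$$
Then $\Phi_t(p_*)=e^{-H_t^{p_*}}$ and $\Phi_t^{(m)}(x)=\{\int_0^t(\beta_s-\bar\beta)ds\}^m\Phi_t(x)$. In particular, $|\Phi_t^{(N)}|\le e^M(wt/2)^N$.

Take the Hermite interpolant of $\Phi_t$ at $p_1,\dots,p_K$, each with multiplicity $k$. Its value at $p_*$ is a fixed linear combination of the numbers $\Phi_t^{(m)}(p_i)$ with $m<k$. Its error at $p_*$ is at most $e^M\Delta(wt/2)^N/N!$. Substituting this value for $e^{-H_t^{p_*}}$ on the right of (8) yields a member of $\mathcal V_k$. Since $|h^{p_*}_t-c|\le w_*/2$, integrating the error over $t$ gives the bound.

*Lower bound.* Divide $[0,1]$ into $N'$ equal blocks, where $N'=N+1$ in the post hoc analysis and $N'=N+2$ in the design stage. Label all blocks but the last with adherence rates. Use each $p_i$ exactly $k$ times, and in the design stage use $0$ once.

Choose $z,z'\in\mathcal C$ with $\beta(z')-\beta(z)=w$, and $y,y'\in\mathcal C$ with $h^{p_*}(y')-h^{p_*}(y)=w_*$. To a block with label $x$, attach the signed measure
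$$
\tau_x=\frac{e^{h^x(z')/N'}\delta_{z'}-e^{h^x(z)/N'}\delta_z}{e^{h^x(z')/N'}+e^{h^x(z)/N'}}.
$$
It has norm one and satisfies $\int e^{-h^x/N'}d\tau_x=0$. To the last block attach $(\delta_y-\delta_{y'})/2$. The product is a signed measure $\sigma$ of norm one on paths that are constant within blocks.

We check that $\sigma$ annihilates $\mathcal V_k$. The last factor has mass zero. This disposes of constants, and of the integrand of each generator at times before the last block.

For $t$ in the last block, expand $(\int_0^tf\beta)^m$ into products of integrals over single blocks. Each product involves at most $k-1$ blocks, so it misses some block labeled $p_i$. That block contributes the factor $\int e^{-h^{p_i}/N'}d\tau_{p_i}=0$. The block labeled $0$ does the same for the placebo generators.

It follows that $\rho_k\ge|\int\psi\,d\sigma|$, and this integral factors over blocks. Since $h^x-h^{p_*}=(p_*-x)\beta$, the mean value theorem gives
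$$
\Big|\int e^{-h^{p_*}/N'}d\tau_x\Big|\ge e^{-2M/N'}\,\frac{|p_*-x|\,w}{2N'}.
$$
The last block contributes at least $e^{-M/N'}w_*/(2N')$. Multiplying gives the lower bound. Stirling's formula gives the final assertion. ∎

*Corollary 1.* If $ww_*=0$, then $\rho_1=0$, which proves (a). Otherwise every $\rho_k$ is positive and $\rho_k\to0$. If $\log n/\log J\to\infty$, the upper bound of Theorem 1(a) applies for every $k$. If not, the lower bound applies for some $k$ along a subsequence. This proves (b).

For (c), the error is eventually below $\varepsilon$ along every sequence with $n/J^k\to\infty$. It is eventually above $\varepsilon$ along every sequence with $n/J^k\to0$. So $n_\varepsilon(J)/J^k$ stays bounded away from zero and infinity. Inverting $\log(1/\varepsilon)\sim Kk\log k$ gives the exponent. ∎

### A.4 Proof of Theorem 2

Constants in this proof depend only on $\mathcal C$ and $p$, and never on $k$. We first show that, for large $J$ and $1\le k\le\sqrt J$,
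$$
c\min\{a_k,\sqrt{V_k/n}\}\le R(n,J)\le C\{a_k+\sqrt{V_{k-1}/n}\}.\tag{$*$}
$$

The function $b(\beta)=(e^{\beta/J}-1)/(q+pe^{\beta/J})$ is increasing, and $b_j=b(J\int_{I_j}\beta)$. So $b_j$ lies in an interval $[b_-,b_+]$, whose endpoints correspond to the extreme values of $\beta$ on $\mathcal C$. We have $|b_\pm|\le C/J$ and
$$
b_+-b_-=\frac wJ\{1+O(1/J)\},\qquad \omega:=\log\frac{1-pb_-}{1-pb_+}=\frac{pw}J\{1+O(1/J)\}.
$$
Factors of the form $\{1+O(1/J)\}^m$ with $m\le J$ are bounded above and below, and we absorb them into constants.

*Upper bound.* For $1\le i<J$, let $P_i$ be the polynomial of degree less than $k$ that interpolates $e^{-x}$ at the $k$ Chebyshev nodes of $[0,\omega i]$. Put $P_0=1$. The interpolation error on that interval is at most $2(\omega i/4)^k/k!$.

In Newton's form of $P_i$, the divided difference of order $l$ is at most $1/l!$ in absolute value. Hence, on $[0,\omega J]$,
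$$
|P_i^{(m)}|\le\sum_{l\ge m}\frac{(\omega J)^{l-m}}{(l-m)!}\le C.
$$
Let $d_{im}$ be the $m$th forward difference of $P_i$ at zero with step $\omega$, so that $|d_{im}|\le C\omega^m$. Define
$$
Q_i(x)=(1-pb_-)^i\sum_{m<k}d_{im}\,\mathsf e_m\Big(\frac{x_1-b_-}{b_+-b_-},\dots,\frac{x_i-b_-}{b_+-b_-}\Big).\tag{9}
$$

Consider a vertex of $[b_-,b_+]^i$ with $\nu$ coordinates equal to $b_+$. There $Q_i=(1-pb_-)^iP_i(\omega\nu)$, while $\prod_{j\le i}(1-px_j)=(1-pb_-)^ie^{-\omega\nu}$. The difference of these two functions is multi-affine, so its absolute value is largest at a vertex. It is therefore at most $C(\omega i/4)^k/k!$ on the whole cube.

By (5),
$$
\mathbb E[\Psi\mid U]=\sum_{i=0}^{J-1}\{1-s_{i+1}(0)\}\,Q_i(b_1,\dots,b_i)\prod_{j\le i}\bar s_j .
$$
The placebo risk of type $U$ is the same sum with $\prod_{j\le i}(1-pb_j)$ in place of $Q_i$. So the bias is at most
$$
\frac CJ\sum_{i<J}\frac{(\omega i/4)^k}{k!}\le Ca_k.
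$$

For the variance, use the identity
$$
\mathsf e_m(x_1-b_-,\dots,x_i-b_-)=\sum_{l\le m}\binom{i-l}{m-l}(-b_-)^{m-l}\mathsf e_l(x)\qquad(m\le i).
$$
It gives $Q_i=\sum_{l<k}c_{il}\mathsf e_l$, where $|c_{il}|\le C\sum_{m\ge l}p^mC^{m-l}/(m-l)!\le C'p^l$. The variables $\mathsf e_l(\xi_1,\dots,\xi_i)$ are orthogonal, with second moments $\binom il(pq)^{-l}$. At most one summand in (3) is nonzero, so
$$
\mathbb E\Psi^2\le\frac CJ\sum_{i<J}\sum_{l<k}\binom il\Big(\frac pq\Big)^l\le C\sum_{l<k}V_l\le2CV_{k-1}.
$$
The last step uses $V_l/V_{l-1}\ge2$ for $l\le\sqrt J$ and large $J$. The error in the observed risk is absorbed because $V_{k-1}\ge1$.

*Lower bound.* Let the last block consist of the final $\lfloor J/(k+1)\rfloor$ periods. Its length is $\eta\asymp1/(k+1)$. Let $i$ be the number of earlier periods. Then $i\ge J/2$ and $(i/J)^k\ge e^{-1}$. Since $k^2\le J$, it follows that $\binom ik\ge cJ^k/k!$ for large $J$.

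Let $x_0,\dots,x_k$ be the extremal points of the degree-$k$ Chebyshev polynomial on $[b_-,b_+]$. Define a signed measure $\mu$ on these points through the divided difference
$$
\int F\,d\mu=\kappa\,F[x_0,\dots,x_k],\qquad \kappa=2\Big(\frac{b_+-b_-}4\Big)^k\asymp\Big(\frac w{4J}\Big)^k.
$$
Its weights alternate in sign, and it integrates the Chebyshev polynomial to one. Thus $\|\mu\|=1$. It annihilates polynomials of degree less than $k$, and $\int F\,d\mu=\kappa F^{(k)}(\tilde x)/k!$ for some $\tilde x\in[b_-,b_+]$.

By convexity, each $x_l$ is the value of $b$ at some point $z_l\in\mathcal C$. Let the path equal $z_l$ on the first $i$ periods with signed weight $e^{-M}\bar s(z_l)^{-i}\mu(\{x_l\})$, where $\bar s(z_l)$ is the corresponding value of $\bar s_j$. On the last block use $(\delta_y-\delta_{y'})/2$, as in Section A.3. The product $\sigma$ has mass zero and norm at most one. Since $s_j(0)=\bar s_j(1-pb_j)$,
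$$
\Big|\int e^{-H^0_1}d\sigma\Big|\ge c\eta\,\Big|\int(1-px)^id\mu\Big|\ge c\eta\kappa p^k\binom ik\ge ca_k.
$$

For an event before the last block, $\int\mathcal L_U\,d\sigma=0$. For a later event, or no event, this integral is the product of
$$
A=e^{-M}\int\prod_{j\le i}\{1+(D_j-p)x\}\,d\mu(x)
$$
and a factor involving only the last block. That factor is bounded in absolute value by $\bar\lambda$ for an event, and by $M\eta$ for no event. We have $\mathbb EA=0$, so perturbing $G$ by a multiple of $\sigma$ leaves $S_J(p)$ unchanged.

For $m\ge k$ we have $|\int x^md\mu|\le\kappa\binom mk(C/J)^{m-k}$. By orthogonality and the inequality $\binom{k+l}k\le(k+1)^l$,
$$
\mathbb EA^2\le\sum_{m\ge k}\frac{(pqJ)^m}{m!}\Big(\int x^md\mu\Big)^2
\le\kappa^2\frac{(pqJ)^k}{k!}\sum_{l\ge0}\binom{k+l}k\frac{(C/J)^l}{l!}
\le C\kappa^2\frac{(pqJ)^k}{k!}.
$$

For $\zeta\in[0,1]$, take
$$
G_\pm=\tfrac12(|\sigma|\pm\zeta\sigma)+\big(1-\tfrac12\|\sigma\|\big)\delta_{U^\circ}.
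$$
Their ITT effects differ by at least $c\zeta a_k$. By (7), the $\chi^2$ divergence for one participant is at most $C\zeta^2\eta\,\mathbb EA^2\le C\zeta^2a_k^2/V_k$. Choose $\zeta=\min\{1,c'a_k^{-1}\sqrt{V_k/n}\}$ with $c'$ small. The two-point bound completes the proof of $(*)$.

*Matching the bounds.* Let $k_*$ be the least $k\ge1$ such that
$$
n\le\frac{V_k}{a_k^2}=(k+1)!\Big(\frac{16J}{pqw^2}\Big)^k.
$$
For large $J$ the right side is at least $e^{2k}$, so $k_*\le\sqrt J$.

The term with index $k_*$ in $r(n,J)$ equals $a_{k_*}$. If $k_*\ge2$, the preceding term equals $\sqrt{V_{k_*-1}/n}$. If $k_*=1$, then $\sqrt{V_0/n}\le1\le Ca_1$. In either case $(*)$ gives $R\le Cr$.

Conversely, $(*)$ bounds every term with $k\le k_*$ by $CR$. Terms with $k>k_*$ are at most $a_k\le e^{pw/4}a_{k_*}\le CR$.

Finally, for $J^{k-1}\ll n\ll J^k$ all limit points of $r(n,J)$ lie in $[a_k,e^{pw/4}a_k]$. Theorem 1(a) then gives $\rho_k\asymp a_k$. ∎

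### A.5 Proof of Theorem 3

(a) Let $i=\lfloor J/2\rfloor$, so that $i\ge J/3$. Let the doses be independent given $U$, with
$$
\operatorname{logit}P(D_j=1\mid U)=\operatorname{logit}p-1\{j\le i\}\int_{I_j}\beta .
$$
The logistic function is $1/4$-Lipschitz, so these probabilities are within $M/(4J)$ of $p$.

Suppose the path equals $z\in\mathcal C$ during the first $i$ periods. In each such period, the probability of taking dose $d$ and surviving is
$$
\tilde s(z)\,p^dq^{1-d},\qquad \tilde s(z)=\frac{e^{-u(z)/J}}{q+pe^{-\beta(z)/J}}\ge e^{-M/J}.
$$
Among survivors, these doses therefore carry no information about $z$.

Take $z,z',y,y'$ as in Section A.3. Let $\sigma$ be the product of
$$
\tfrac12e^{-M}\{\tilde s(z)^{-i}\delta_z-\tilde s(z')^{-i}\delta_{z'}\}
$$
on the first $i$ periods and $(\delta_y-\delta_{y'})/2$ on the rest. It has mass zero and norm at most one.

The joint likelihood of doses and outcome integrates to zero against $\sigma$. For events in the first $i$ periods, this is because the second factor has mass zero. For all other outcomes, the two terms of the first factor cancel. Hence $G_\pm=|\sigma|\pm\sigma+(1-\|\sigma\|)\delta_{U^\circ}$ give identical observed laws.

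Their placebo survival probabilities differ by
$$
\frac{e^{-M}}2\Big|\big(q+pe^{-\beta(z)/J}\big)^i-\big(q+pe^{-\beta(z')/J}\big)^i\Big|\;\Big|e^{-(1-i/J)u(y)}-e^{-(1-i/J)u(y')}\Big|.
$$
By the mean value theorem, the two absolute values are at least $e^{-M}pw/3$ and $e^{-M}w_*/2$.

(b) Let $\bar u$ and $\bar\beta$ be the midpoints of the ranges of $u$ and $\beta$, and let $\mathsf N(t)=1\{Y\le t\}$. We use an exponential weight of the kind employed by Martinussen et al. (2017):
$$
\Omega_t=\exp\Big\{-\bar u(1-t)-\bar\beta\int_0^tD(s)\,ds\Big\}.
$$
Estimate placebo survival by the sample mean of the bounded statistic
$$
e^{-\bar u}-\int_0^1\Omega_t\Big[\{1-D(t)+c_2D(t)\}\,d\mathsf N(t)+\{c_1D(t)-\bar u\}1\{Y\ge t\}\,dt\Big].
$$
Because $u=c_1+c_2v$, its mean given $(U,D)$ is
$$
e^{-\bar u}-\int_0^1e^{-\bar u(1-t)}(u_t-\bar u)\,e^{-H^0_t}\exp\Big\{\int_0^tD(s)(\beta_s-\bar\beta)\,ds\Big\}dt.
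$$
The last exponent is at most $w/2$ in absolute value. Comparison with (8) bounds the bias by $w_*(e^{w/2}-1)/2$. Subtracting the observed survival proportion gives the estimator of the ITT effect. ∎

### A.6 Proof of Theorem 4

(a) Condition on $U$. Put $\epsilon=M\ell/J$ and $\eta=\epsilon+\ell^{-1}\sum_{s=0}^{\ell-1}\gamma(s)$. Take $\ell$, and then $J$, so large that $\eta\le1/12$. Constants in $O(\eta)$ below depend only on $M$.

Let $P_i$ and $P_i^0$ be the sub-Markov kernels for surviving block $i$ and moving to the next state, under natural dosing and under placebo. Fix a reference state $x_0$. Let $\alpha_i=1-P_i1(x_0)$ and $\alpha_i^0=1-P_i^01(x_0)$, both of which lie in $[0,\epsilon]$.

For either kernel $P$ and every state $x$,
$$
|P1(x)-P1(x_0)|\le\epsilon\eta,\qquad\|P(x,\cdot)-P(x_0,\cdot)\|\le2\eta,\tag{10}
$$
where the second bound is asserted, and needed, only for full blocks.

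To prove the first bound, run the process with events switched off. The event probability of the block lies between the expected sum of the period probabilities and that sum less $\epsilon^2$. By Assumption 3(iii), the expected sum varies with $x$ by at most $(M/J)\sum_{s<\ell}\gamma(s)$. For the second bound, switching off events changes each kernel by at most $\epsilon$ in norm. The norm in (10) is thus at most $2\gamma(\ell)+2\epsilon\le2\eta$.

For complex $z$ with $|z|\le1$, let $\mu_0$ be the initial law and put
$$
\mu_i=\mu_{i-1}\{(1-z)P_i+zP_i^0\},\qquad m_i=\mu_i(1).
$$
Since $|1-z|+|z|\le3$, the bounds (10) give, for full blocks,
$$
\big|m_i-m_{i-1}\{1-\alpha_i-z(\alpha_i^0-\alpha_i)\}\big|\le3\epsilon\eta\|\mu_{i-1}\|,\qquad
\|\mu_i\|\le3|m_{i-1}|+6\eta\|\mu_{i-1}\|.
$$
By induction, $\|\mu_i\|\le6\max_{l\le i}|m_l|$ and $\max_{l\le i}|m_l|\le(1+3\epsilon)^i\le e^{3M}$. Summing the errors in the first recursion gives
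$$
m_i=\prod_{l\le i}\{1-\alpha_l-z(\alpha_l^0-\alpha_l)\}+O(\eta).
$$

Define the polynomials
$$
\Gamma(z)=\sum_i\mu_{i-1}(1-P_i^01),\qquad
\Gamma_0(z)=\sum_i\alpha_i^0\prod_{l<i}\{1-\alpha_l-z(\alpha_l^0-\alpha_l)\}.
$$
The preceding display and (10) give $\Gamma-\Gamma_0=O(\eta)$ on the closed unit disk. By Cauchy's estimate, each of their coefficients also differs by $O(\eta)$.

The value $\Gamma(1)$ is the placebo risk given $U$. Multiplication by $W_l$ changes natural dosing to placebo in block $l$, so
$$
\Gamma(z)=\mathbb E\Big[\sum_i1\{\text{event in block }i\}\,W_i\prod_{l<i}\{1+z(W_l-1)\}\ \Big|\ U\Big].
$$
Thus $\mathbb E[\Psi'\mid U]$ is the sum of the first $k$ coefficients of $\Gamma$.

For $z\in[0,1]$, each factor in the products defining $\Gamma_0$ lies in $[0,1]$ and has slope at most $\epsilon$ in absolute value. By Taylor's theorem, the sum of the first $k$ coefficients of $\Gamma_0$ differs from $\Gamma_0(1)$ by at most
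$$
\sum_{i\le\lceil J/\ell\rceil}\binom{i-1}k\epsilon^{k+1}=\binom{\lceil J/\ell\rceil}{k+1}\epsilon^{k+1}\le\frac{(M+\epsilon)^{k+1}}{(k+1)!}.
$$
The bias is therefore at most $(M+\epsilon)^{k+1}/(k+1)!+(k+1)O(\eta)$.

The variables $W_l-1$ are martingale differences with conditional variance at most $\delta^{-\ell}$. For $m\ge1$, the sequence $\mathsf e_m(W_1-1,\dots,W_i-1)$ is then a martingale in $i$, with increments $(W_i-1)\,\mathsf e_{m-1}(W_1-1,\dots,W_{i-1}-1)$. By induction on $m$, its second moment is at most $\binom im\delta^{-\ell m}$.

Given the past, $1\{\text{event in block }i\}W_i^2$ has mean at most $\delta^{-\ell}\epsilon$. At most one summand of (4) is nonzero, so $\mathbb E\Psi'^2\le C(k,\ell,\delta,M)J^{k-1}$.

For fixed $\ell$, the variance of the sample mean tends to zero, as does the error in the observed risk. Moreover $\eta\to0$ if first $J\to\infty$ and then $\ell\to\infty$. All bounds are uniform over the model, so a sufficiently slowly growing $\ell$ proves (a).

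(b) Take the model of Assumptions 1 and 2 with $\mathcal C=[0,M]\times\{0\}$ and $p=1-\delta$, and record only the period of the event. It satisfies Assumption 3 with a one-point state space. Discarding exact event times cannot reduce the minimax error. Theorems 1 and 2 therefore give $\liminf R'\ge\rho_k\ge ca_k$, with $w=M$. The consistency threshold follows as in Corollary 1(b). ∎
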